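# How large may the sieve be in quantum homodyne tomography?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a light beam is commonly reconstructed from $n$ homodyne measurements by maximizing the likelihood over $N\times N$ density matrices. Artiles, Gill and Guţă proved that this sieve estimator is consistent when $N=o(\sqrt{n/\log n})$ and the state satisfies an approximation condition. We show that, for every state and every sequence $N\to\infty$, it is consistent if and only if $N=o(n^2)$. This holds for the density matrix, the Wigner function and the distribution of the data. Sufficiency follows from a finite sample inequality in which $\sqrt N$ replaces the number $N^2$ of parameters. For each state with exponentially decaying photon distribution, we also show that the error is $N^{1/4}n^{-1/2}$ up to logarithmic factors, over nearly the whole range of consistency.

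## 1. Introduction

Since the experiment of Smithey et al. (1993), homodyne detection has been a standard way to find out which quantum state of light a source produces. Each pulse yields one real number, the value of the field at a randomly chosen phase. The unknown parameter is a positive infinite matrix $\rho$ of trace one, whose rows and columns are indexed by the number of photons. It is usually estimated by maximum likelihood (Banaszek et al., 2000; Lvovsky, 2004). With ideal detectors the likelihood is unbounded, so one must first discard the photon numbers from some level $N$ onwards. The result is the sieve maximum likelihood (SML) estimator. How large may $N$ be, and what does it cost to take it too large?

Artiles, Gill and Guţă (2005), henceforth AGG, proved consistency theorems for this estimator and for a projection estimator; see also Gill and Guţă (2003). Their result on the SML estimator (Theorem 2 and Corollary 1) has two hypotheses. The $\chi^2$-distance from the true distribution to the sieve must tend to zero, and a bracketing entropy condition must hold, which they verify for $N=o(\sqrt{n/\log n})$. Kahn (2009) later obtained oracle inequalities for a penalized choice of the model. The first hypothesis can be relaxed by the theory of Baraud and Birgé (2018), which covers maximum likelihood on convex models. But any argument that charges for all $N^2-1$ parameters stops at $N\approx\sqrt n$. The bounds available for estimators based on pattern functions also require $N$ to be far smaller than $n$ (Aubry et al., 2009; Gandhari et al., 2024).

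There are signs that counting parameters is too pessimistic. In the simulations of AGG, the SML error grows remarkably slowly once $N$ has passed its best value. Scholten and Blume-Kohout (2018) and Acharya et al. (2019) describe how positivity changes the asymptotics of the likelihood in finite dimensional tomography. We know of no earlier result that locates the point where the SML estimator breaks down.

Our main result, Theorem 2, locates it at $N\asymp n^2$, with no assumption on the state. If $N\to\infty$ and $N/n^2\to0$, the estimator converges almost surely in trace norm. If $N/n^2\not\to0$, it is inconsistent at every state. If $N/n^2\to\infty$, its error tends to the largest possible value. Thus one may fit almost $n^4$ parameters to $n$ observations without any penalty. Theorem 1 is the underlying finite sample inequality, and Theorem 3 shows that its dependence on $N$ is sharp.

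Two features of the model account for the threshold. A state with many photons puts most of its probability far from the origin, where there are few observations, so the likelihood gives it little weight. Positivity then limits all the matrix elements involving high photon numbers. On the other hand, a state in the sieve can have a density peak of height about $\sqrt N$. Putting weight $1/n$ on such a peak at each observation yields a likelihood of order $\sqrt N/n$ per observation, which competes with the truth once $N$ is of order $n^2$.

Section 2 describes the model and the properties of it that we need. Section 3 contains the results and proofs, first for the density matrix and then for the Wigner function. Section 4 lists some open problems.

## 2. Physical background

We refer to Leonhardt (1997) and AGG for the experiment. The detectors are ideal throughout. The letters $c,C$ denote positive constants which may change from line to line. They are universal unless we say otherwise.

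### 2.1. Summary of the statistical problem

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, where $e_k$ represents $k$ photons, and let $\psi_k$ be the orthonormal Hermite functions. A *state* is a positive operator on $\ell^2$ of trace one. The norms $\|\cdot\|\le\|\cdot\|_2\le\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. Inner products are linear in the second argument.

Give $\mathbb R\times[0,\pi]$ the measure $d\mu=dx\,d\phi/\pi$, and define the isometry $V:\ell^2\to L^2(\mu)$ by
$$(Vf)(x,\phi)=\sum_k f_k\,e^{-ik\phi}\psi_k(x).$$
To a positive trace class operator $\tau=\sum_j g_jg_j^*$ corresponds the function $p_\tau=\sum_j|Vg_j|^2$. If $\tau$ is a state, this is the $\mu$-density of a probability distribution $P_\tau$. We observe the first $n$ terms of an i.i.d. sequence $Y_i=(X_i,\Phi_i)$ with law $P=P_\rho$, and write $\mathbb P_n$ for the empirical mean. The Hellinger distance $h(P_\tau,P_\rho)=\|\sqrt{p_\tau}-\sqrt{p_\rho}\|_{L^2(\mu)}$ satisfies
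$$h^2\le\|p_\tau-p_\rho\|_{L^1(\mu)}\le\min\{2h,\ \|\tau-\rho\|_1\}.\tag{1}$$

Let $\Pi_M$ be the projection onto the span of $e_0,\dots,e_{M-1}$. We use two kinds of tail probability,
$$t_M(\tau)=\sum_{k\ge M}\tau_{k,k},\qquad \beta(R)=P_\rho(|X|>R).$$
The sieve $\mathcal Q_N$ is the set of states with $t_N(\tau)=0$, regarded as $N\times N$ matrices. For positive matrices of this size,
$$p_\tau=\langle v,\tau v\rangle,\qquad v(x,\phi)=\sum_{k<N}e^{ik\phi}\psi_k(x)\,e_k,\qquad \|v\|^2=K_N(x):=\sum_{k<N}\psi_k(x)^2 .$$
The SML estimator is
$$\bar\rho\in\arg\max_{\tau\in\mathcal Q_N}\mathbb P_n\log p_\tau ,$$
with density $\bar p$ and distribution $\bar P$. A maximizer exists by compactness. All our statements hold for every choice of maximizer.

### 2.2. Quadratures of number states

The following lemma makes precise the two features mentioned in the introduction. The estimates are of classical type, and the proof uses Sonin's auxiliary function. Let $\chi_R$ be the indicator of $\{|x|\le R\}$.

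**Lemma 1.** *(i) $K_N(x)\le\sqrt N$ for all $x$, and $K_N(x)\ge\sqrt N/24$ for $|x|\le\sqrt N/6$.*

*(ii) The operator $V^*\chi_RV$ is diagonal, and its $k$th diagonal entry is at most $2R/\sqrt{k+1/2}$. Consequently, for every state $\tau$,*
$$t_M(\tau)\le2P_\tau(|X|>R)\qquad\text{if }M\ge16R^2.\tag{2}$$

*Proof.* Recall that $\psi_k''=(x^2-2k-1)\psi_k$, and that $x\psi_k$ and $\psi_k'$ equal $\sqrt{k/2}\,\psi_{k-1}\pm\sqrt{(k+1)/2}\,\psi_{k+1}$ respectively. Telescoping gives $K_k'=-\sqrt{2k}\,\psi_{k-1}\psi_k$. Hence
$$K_k(x)+K_{k+1}(x)=\psi_k'(x)^2+(2k+1-x^2)\psi_k(x)^2=\int_{|t|>|x|}|t|\,\psi_k(t)^2\,dt,$$
since all three expressions have derivative $-2x\psi_k^2$ and vanish at infinity. By Cauchy–Schwarz the integral is at most $\sqrt{k+1/2}$. This gives the upper bound in (i). It also gives $\psi_k(x)^2\le(k+1/2)^{-1/2}$ for $x^2\le k+1/2$. Therefore
$$\int_{-R}^R\psi_k^2\le\frac{2R}{\sqrt{k+1/2}},$$
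the case $R^2>k+1/2$ being trivial.

Now take $k=N-1$ and $a=\sqrt{k+1/2}/4\ge\sqrt N/6$. At least half of the mass of $\psi_k^2$ lies outside $[-a,a]$. Thus $2K_N(x)\ge a/2$ for $|x|\le a$, which completes (i).

The $(j,k)$ entry of $V^*\chi_RV$ is $\int\chi_R\,e^{i(j-k)\phi}\psi_j\psi_k\,d\mu$. If $j-k$ is odd, the integral over $x$ vanishes. If $j-k$ is even and nonzero, the integral over $\phi$ vanishes. The diagonal entries were bounded above, and are at most $1/2$ for $k\ge16R^2$. ∎

### 2.3. From distributions to states

By the Cauchy–Schwarz inequality for the trace, every state satisfies
$$\|\tau-\Pi_M\tau\Pi_M\|_1\le2\sqrt{t_M(\tau)}.\tag{3}$$
We approximate $\rho$ by the state $\rho^{[M]}=\Pi_M\rho\Pi_M+t_M(\rho)e_0e_0^*$, for which
$$\|\rho^{[M]}-\rho\|_1\le3\sqrt{t_M(\rho)},\qquad h^2(P_{\rho^{[M]}},P_\rho)\le2t_M(\rho).\tag{4}$$
For the second bound write $\rho=\sum_jg_jg_j^*$. The triangle inequality in $\ell^2$ bounds the squared difference of the root densities by $t_M(\rho)|Ve_0|^2+\sum_j|V(I-\Pi_M)g_j|^2$, whose integral is $2t_M(\rho)$.

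In the other direction, each entry $\tau_{j,k}$ is the mean under $P_\tau$ of a pattern function $F_{j,k}$. Lemma 1 of AGG states that $\sum_{j,k<M}\|F_{j,k}\|_\infty^2\le CM^{7/3}$. With (1), this gives
$$\|\Pi_M(\tau-\rho)\Pi_M\|_1\le\sqrt M\,\|\Pi_M(\tau-\rho)\Pi_M\|_2\le CM^{5/3}h(P_\tau,P_\rho).$$
Take $M=\lceil16R^2\rceil$, apply (2) and (3) to both states, and use $P_\tau(|X|>R)^{1/2}\le\sqrt{\beta(R)}+h(P_\tau,P_\rho)$. We obtain the following bound.

**Lemma 2.** *For all states $\rho,\tau$ and all $R\ge1$,*
$$\|\tau-\rho\|_1\le C\big\{R^{10/3}\,h(P_\tau,P_\rho)+\sqrt{\beta(R)}\big\}.$$

By (3), entrywise convergence of states to a state implies convergence in trace norm. Together with (1) and Lemma 2, this recovers an observation of AGG: on states, the three norms, the Hellinger distance and entrywise convergence all define the same topology. The word "consistent" is therefore unambiguous.

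## 3. Density matrix estimation

### 3.1. The likelihood equations

We start from the extremal equation of Hradil (1997). The vacuum $e_0e_0^*$ has a positive density, so $\bar p(Y_i)>0$ for all $i$ and we may define
$$\Gamma=\mathbb P_n\big[vv^*/\bar p\big].$$
Differentiating the log-likelihood along the segment from $\bar\rho$ to any $\tau\in\mathcal Q_N$ gives $\operatorname{Tr}\Gamma\tau\le1=\operatorname{Tr}\Gamma\bar\rho$. Hence
$$0\le\Gamma\le I,\qquad\Gamma\bar\rho=\bar\rho .\tag{5}$$

On a convex model, the log-likelihood ratio can be replaced by a bounded function of the likelihood ratio. This device appears in van de Geer (2000) and in Baraud and Birgé (2018), who credit their version to W. Su. The function we choose was used for robust testing by Suresh (2021).

Fix $\sigma\in\mathcal Q_N$ and put $p=p_\rho$, $q=p_\sigma$ and $\eta=h(P_\sigma,P_\rho)$. Since $q$ is real analytic and not identically zero, it is positive almost everywhere. For a positive $N\times N$ matrix $\tau$ let
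$$T_\tau=\frac{p_\tau-q}{p_\tau+q}\in[-1,1],\qquad\Delta(\tau)^2=\int\frac{(p_\tau-q)^2}{p_\tau+q}\,d\mu .$$
With $r=q/\bar p$ we have $2T_{\bar\rho}=1-r+(1-r)^2/(1+r)$ and $\mathbb P_nr=\operatorname{Tr}\Gamma\sigma\le1$. Thus
$$\mathbb P_nT_{\bar\rho}\ge\frac12\,\mathbb P_n\frac{(1-r)^2}{1+r}\ge0 .\tag{6}$$

For $\tau\in\mathcal Q_N$, direct calculation gives $h(P_\tau,P_\sigma)\le\Delta(\tau)$, $\int T_\tau q\,d\mu=-\Delta(\tau)^2/2$ and $\int T_\tau^2q\,d\mu\le\Delta(\tau)^2$. It follows that $\|T_\tau\sqrt p\|_{L^2(\mu)}\le\Delta(\tau)+\eta$. Cauchy–Schwarz then gives $|\int T_\tau(p-q)\,d\mu|\le\eta(2\Delta(\tau)+\eta)$. Therefore
$$PT_\tau^2\le(\Delta(\tau)+\eta)^2,\qquad PT_\tau\le-\tfrac14\Delta(\tau)^2+5\eta^2 .\tag{7}$$

### 3.2. The local size of the sieve

In view of (6) and (7), we must bound $(\mathbb P_n-P)T_\tau$ for $\tau$ near $\sigma$. We use three known inequalities. The $\varepsilon$'s below are independent random signs.

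**Vector contraction** (Maurer, 2016, Corollary 4). If $g_i:\mathbb R^d\to\mathbb R$ are $\ell$-Lipschitz and $\mathcal A\subset(\mathbb R^d)^n$, then
$$\mathbb E\sup_{\alpha\in\mathcal A}\sum_i\varepsilon_ig_i(\alpha_i)\le\sqrt2\,\ell\;\mathbb E\sup_{\alpha\in\mathcal A}\sum_{i,k}\varepsilon_{ik}\alpha_{ik}.$$

**Matrix Chernoff inequality** (Tropp, 2015, Theorem 5.1.1). If $S$ is a sum of independent positive $d\times d$ matrices of norm at most $b$, then for all $\theta>0$,
$$\mathbb E\|S\|\le\frac{e^\theta-1}{\theta}\,\|\mathbb ES\|+\frac{b\log d}{\theta}.$$

**Talagrand's inequality** (Bousquet, 2002). Let $Z=\sup_g(\mathbb P_n-P)g$ over a separable class with $|g|\le1$ and $Pg^2\le\nu^2$. With probability at least $1-e^{-s}$,
$$Z\le2\,\mathbb EZ+\nu\sqrt{2s/n}+Cs/n .$$

**Proposition 1.** *Let $n\ge2$, $R\ge1$, $s>0$ and $\beta=\beta(R)$, and let $M\ge16R^2$ be an integer. Suppose $\delta\ge\max\{\eta+\sqrt\beta,\,1/n\}$, and put $D=RM\sqrt N+M^2\log n+s$. With probability at least $1-e^{-s}$,*
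$$\sup_{\tau\in\mathcal Q_N:\ \Delta(\tau)\le\delta}(\mathbb P_n-P)T_\tau\le C_0\Big\{\beta+\eta^2+\frac{\delta^2R}{\sqrt M}+\delta\sqrt{\frac Dn}+\frac Dn\Big\},$$
*where $C_0\ge1$ is universal.*

*Proof.* We split each state into a part of rank at most $M$ and a small positive remainder. Only the upper left corner of the first part will be discretized.

*Step 1: splitting the state.* Let $\Delta(\tau)\le\delta$. Then $P_\tau(|X|>R)^{1/2}\le\sqrt\beta+\eta+\delta\le2\delta$, so (2) gives $t_M(\tau)\le8\delta^2$. Let $A$ consist of the first $M$ columns of a lower triangular Cholesky factor of $\tau$, padded with zero columns if $M>N$. Then
$$\tau=AA^*+\omega,\qquad\omega\ge0,\qquad\Pi_M\omega=0,\qquad\|(I-\Pi_M)A\|_2^2+\operatorname{Tr}\omega\le8\delta^2 .$$
The matrix $\Pi_MA$ lies in the unit ball of a space of real dimension at most $2M^2$. Choose a $\delta$-net $A_1,\dots,A_J$ of this ball with $J\le(1+2/\delta)^{2M^2}$, so that $\log J\le6M^2\log n$. Then $\|A-A_j\|_2\le3\delta$ for some $j$.

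Let $\mathcal C_j$ be the set of $\tau\in\mathcal Q_N$ with $\Delta(\tau)\le\delta$ which admit such a decomposition with $\|A-A_j\|_2\le3\delta$. Discard the empty ones and put $Z_j=\sup_{\mathcal C_j}(\mathbb P_n-P)T_\tau$.

*Step 2: removing low densities.* For a number $a>0$ to be chosen, let
$$G=\{|x|\le R,\ q\ge a,\ p\le4q\}.$$
On $\{p>4q\}$ we have $p\le4(\sqrt p-\sqrt q)^2$. Since $\mu\{|x|\le R\}=2R$, we get
$$P(G^c)\le\beta+4\eta^2+8Ra .\tag{8}$$
Put $u=(I-\Pi_M)v$ and $S=\mathbb P_n[1_G\,uu^*/q]$. As $0\le T_\tau-T_{AA^*}\le2p_\omega/q$, we have
$$\mathbb P_n\big[1_G|T_\tau-T_{AA^*}|\big]\le2\operatorname{Tr}S\omega\le16\delta^2\|S\|.$$
Symmetrization now yields
$$\tfrac12\mathbb EZ_j\le P(G^c)+16\delta^2\,\mathbb E\|S\|+\mathbb E\sup_{\|A-A_j\|_2\le3\delta}\frac1n\sum_i\varepsilon_i(1_GT_{AA^*})(Y_i).\tag{9}$$

*Step 3: the part of low rank.* We have $T_{AA^*}=g(A^*v/\sqrt q)$, where $g(\alpha)=(\|\alpha\|^2-1)/(\|\alpha\|^2+1)$ is 2-Lipschitz on $\mathbb C^M=\mathbb R^{2M}$. Apply vector contraction conditionally on the data. The resulting process is real linear in $A$, and the centre $A_j$ contributes mean zero. Let $\xi_i\in\mathbb C^M$ have independent random signs as real and imaginary parts. The last term of (9) is then at most
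$$\frac{C\delta}n\,\mathbb E\Big\|\sum_i\Big(\frac{1_Gv}{\sqrt q}\Big)(Y_i)\,\xi_i^*\Big\|_2\le C\delta\Big(\frac{2M}n\int_GK_N\frac pq\,d\mu\Big)^{1/2}\le C\delta\Big(\frac{RM\sqrt N}n\Big)^{1/2},\tag{10}$$
by Lemma 1(i).

*Step 4: the remainder.* A single application of the Chernoff inequality to $S$ would lose a factor $\log N$, and with it the exact threshold. We therefore work in blocks. For $l\ge0$ with $m_l=4^lM<N$, let $S_l$ be the diagonal block of $S$ with indices in $[m_l,\min\{4m_l,N\})$. Positivity of $S$ gives $\|S\|\le\sum_l\|S_l\|$. Indeed, if $S=BB^*$ and $B_l$ are the corresponding blocks of rows, then $B^*B=\sum_lB_l^*B_l$.

By Lemma 1, $\|\mathbb ES_l\|\le8R/\sqrt{m_l}$, and each of the $n$ summands of $S_l$ has norm at most $2\sqrt{m_l}/(na)$. Use the Chernoff inequality with $\theta=1+l/2$. Since $\log(3m_l)/\theta\le\log(3M)+3\le M$, we get
$$\mathbb E\|S_l\|\le\frac{8eR}{\sqrt M}\Big(\frac{\sqrt e}2\Big)^l+\frac{2M\sqrt{m_l}}{na}.$$
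Both terms sum geometrically, so
$$\mathbb E\|S\|\le C\Big(\frac R{\sqrt M}+\frac{M\sqrt N}{na}\Big).\tag{11}$$

*Step 5: conclusion.* Take $a=\delta\,(M\sqrt N/(Rn))^{1/2}$. Then (8)–(11) give
$$\mathbb EZ_j\le C\big\{\beta+\eta^2+\delta^2R/\sqrt M+\delta(RM\sqrt N/n)^{1/2}\big\}.$$
By (7), $PT_\tau^2\le4\delta^2$ on $\mathcal C_j$. Apply Talagrand's inequality to each $Z_j$ with $s+\log J$ in place of $s$, and take a union bound. ∎

### 3.3. A finite sample inequality

In Proposition 1, choose $M=\lceil(32C_0R)^2\rceil$ and
$$\delta^2=C_1\Big\{\eta^2+\beta(R)+\frac{R^3\sqrt N+R^4\log n+s}n\Big\}.\tag{12}$$
If the universal constant $C_1$ is large enough, then $\delta$ is admissible and the bound in the proposition is at most $\delta^2/8-5\eta^2$. By (7), with probability at least $1-e^{-s}$,
$$\mathbb P_nT_\tau\le\delta^2/8-\Delta(\tau)^2/4\qquad\text{for all }\tau\in\mathcal Q_N\text{ with }\Delta(\tau)\le\delta .$$

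Suppose that $\Delta(\bar\rho)\ge\delta$ on this event. By continuity, some $\tau$ on the segment from $\sigma$ to $\bar\rho$ has $\Delta(\tau)=\delta$, and so $\mathbb P_nT_\tau<0$. But $\mathbb P_nT_\tau$ is concave in $\tau$, vanishes at $\sigma$, and is nonnegative at $\bar\rho$ by (6). This is a contradiction. Hence, with probability at least $1-e^{-s}$,
$$h(\bar P,P_\sigma)\le\Delta(\bar\rho)<\delta,\qquad\mathbb P_n\frac{(1-r)^2}{1+r}\le\delta^2 .\tag{13}$$

**Theorem 1.** *There is a universal constant $C$ such that, for every state $\rho$ and all $n\ge2$, $N\ge1$, $R\ge1$ and $s>0$, with probability at least $1-e^{-s}$,*
$$h^2(\bar P,P_\rho)\le C\Big\{\sum_{k\ge N}\rho_{k,k}+P_\rho(|X|>R)+\frac{R^3\sqrt N+R^4\log n+s}n\Big\}.$$

*Proof.* Take $\sigma=\rho^{[N]}$ in (12) and (13), and use (4). ∎

The number $R$ occurs only in the analysis, so it can be optimized for the true state. Lemma 2 converts the theorem into a bound in trace norm.

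### 3.4. The consistency threshold

We turn to the failure of large sieves. By (5), each summand of $\Gamma$ has norm at most one. Lemma 1(i) therefore gives
$$\bar p(Y_i)\ge\frac{K_N(X_i)}n\ge\frac{\sqrt N}{24n}\qquad\text{whenever }|X_i|\le\sqrt N/6 .\tag{14}$$
This holds however small the true density is at $Y_i$. The next lemma shows that such peaks force weight onto high photon numbers.

**Lemma 3.** *For $M\le N$ let $\bar p_M=p_{\Pi_M\bar\rho\Pi_M}$. For every sample,*
$$t_M(\bar\rho)\ge\mathbb P_n\big(1-\sqrt{\bar p_M/\bar p}\,\big)^2 .$$

*Proof.* By (5) and Cauchy–Schwarz,
$$1-t_M(\bar\rho)=\operatorname{Tr}(\Pi_M\Gamma\bar\rho)=\mathbb P_n\frac{\langle v,\bar\rho\,\Pi_Mv\rangle}{\bar p}\le\mathbb P_n\sqrt{\bar p_M/\bar p}.$$
Also $\mathbb P_n(\bar p_M/\bar p)=\operatorname{Tr}(\Gamma\Pi_M\bar\rho\Pi_M)\le1-t_M(\bar\rho)$. Now expand the square. ∎

To use this at an arbitrary state, we need to know that observations of low density always occur. This is a consequence of the uncertainty principle.

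**Lemma 4.** *For every state $\rho$ and every $b>0$, $P_\rho(p_\rho\le b)>0$.*

*Proof.* Otherwise $\mu\{p_\rho>0\}\le1/b$. Let $f$ be an eigenvector of $\rho$ with positive eigenvalue. By Fubini's theorem there are $0<\phi<\phi'<\pi$ such that $Vf(\cdot,\phi)$ and $Vf(\cdot,\phi')$ both vanish outside sets of finite measure. The second function is the fractional Fourier transform of the first through the angle $\phi'-\phi$. By Mehler's formula, this transform is the ordinary Fourier transform composed with a dilation and with multiplications by nowhere vanishing functions of constant modulus. So a nonzero function in $L^2(\mathbb R)$ and its Fourier transform both vanish outside sets of finite measure. This is impossible by the theorem of Amrein and Berthier (1977) and Benedicks (1985). ∎

**Theorem 2.** *Let $\rho$ be any state and let $N=N(n)\to\infty$.*

*(a) If $N/n^2\to0$, then $\|\bar\rho-\rho\|_1\to0$ almost surely.*

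*(b) For each $\lambda>0$ there is $\epsilon=\epsilon(\rho,\lambda)>0$ such that, if $N\ge\lambda n^2$ along a subsequence, then $\liminf\|\bar\rho-\rho\|_1\ge\epsilon$ almost surely along it.*

*(c) If $N/n^2\to\infty$, then $\|\bar\rho-\rho\|_1\to2$ almost surely.*

*In particular, the SML estimator is consistent at $\rho$, in probability or almost surely, if and only if $N=o(n^2)$.*

*Proof.* (a) Apply Theorem 1 with $s=2\log n$ and a fixed integer $R$. By the Borel–Cantelli lemma, $\limsup h^2(\bar P,P_\rho)\le C\beta(R)$ almost surely. Letting $R\to\infty$ gives Hellinger consistency, and Lemma 2 gives consistency in trace norm.

(b) Put $b=\sqrt\lambda/24$ and $4\theta=P(p_\rho\le b/16)$, which is positive by Lemma 4. The functions $p_M=p_{\Pi_M\rho\Pi_M}$ converge to $p_\rho$ in $L^1(\mu)$, and hence in $P$-probability. Fix $M$ such that
$$P(p_M\le b/8)\ge2\theta,\qquad t_M(\rho)\le\theta/8,$$
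and let $\epsilon=\min\{\theta/8,\ b/(8\sqrt M)\}$.

Suppose that $N\ge\max\{\lambda n^2,M\}$ and $\|\bar\rho-\rho\|_1\le\epsilon$. Then $t_M(\bar\rho)\le\theta/4$ and $\bar p_M\le p_M+\epsilon K_M\le p_M+b/8$. By (14), $\bar p_M/\bar p\le1/4$ at each observation where $p_M\le b/8$ and $|X_i|\le\sqrt N/6$. Lemma 3 gives
$$\mathbb P_n\big(p_M\le b/8,\ |X|\le\sqrt N/6\big)\le4t_M(\bar\rho)\le\theta .$$
By the strong law, the left side has lower limit at least $2\theta$. So, almost surely, our supposition holds for only finitely many $n$.

(c) Fix $M$. By (14) and Lemma 1(i), $\bar p_M/\bar p\le24n\sqrt{M/N}\to0$ at all observations with $|X_i|\le\sqrt N/6$. The proportion of these tends to one, so Lemma 3 gives $t_M(\bar\rho)\to1$ almost surely. Finally use $\|\bar\rho-\rho\|_1\ge2\{t_M(\bar\rho)-t_M(\rho)\}$ and let $M\to\infty$. ∎

### 3.5. Rates of convergence

We now determine the cost of an oversized sieve for states satisfying
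$$\rho_{k,k}\le Be^{-\gamma k}\quad\text{for all }k\text{ and some }B,\gamma>0.\tag{15}$$
Number, thermal, coherent and squeezed states all have this property. In this subsection constants may depend on $\rho$, and we write
$$L=\log n,\qquad\kappa=\sqrt N/n .$$
By Mehler's formula, $\sum_ke^{-\gamma k}\psi_k(x)^2$ is a multiple of $\exp(-x^2\tanh(\gamma/2))$. Since $V^*\chi_RV$ is diagonal, we can take $R=C\sqrt L$ so that $\{|X|>R\}$ has probability at most $n^{-4}$ under $\rho$ and under every $\rho^{[m]}$. We keep this $R$ from now on.

**Theorem 3.** *Let $\rho$ satisfy (15). If $N\ge(\log n)^3$, then with probability tending to one*
$$h(\bar P,P_\rho)\le C\,\frac{N^{1/4}}{\sqrt n}(\log n)^{3/4},\qquad\|\bar\rho-\rho\|_1\le C\,\frac{N^{1/4}}{\sqrt n}(\log n)^{5/2}.\tag{16}$$
*If $(\log n)^{16}\le N\le n^2(\log n)^{-16}$, then with probability tending to one also*
$$h(\bar P,P_\rho)\ge c\,\frac{N^{1/4}}{\sqrt n},\qquad\|\bar\rho-\rho\|\ge c\,\frac{N^{1/4}}{\sqrt n}.\tag{17}$$

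*Proof.* The bounds (16) follow from Theorem 1 with $s=L$ and from Lemma 2. For (17), we construct from the data a vector $z$ supported on high photon numbers, and use $\Gamma\bar\rho=\bar\rho$ to show that a column of $\bar\rho$ is correlated with it. Below, "w.h.p." means with probability tending to one.

*Step 1: reduction.* Let $m=\lfloor N/2500\rfloor$ and $\sigma=\rho^{[m]}$. By (4) and (15), the trace and Hellinger distances between $\sigma$ and $\rho$ decrease faster than any power of $n$. So does the total variation distance between the laws of the two samples. We may therefore assume that the data have density $q=p_\sigma$, and prove (17) with $\sigma$ in place of $\rho$.

W.h.p. all $|X_i|\le R$, and
$$\|\bar\rho-\sigma\|\le C\sqrt\kappa\,L^{5/2},\qquad\mathbb P_n\frac{(1-r)^2}{1+r}\le C\kappa L^{3/2},\qquad\mathbb P_n\frac1{\bar p}\le C\sqrt L,\qquad\mathbb P_n\frac1q\le L .\tag{18}$$
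The first two bounds follow from (13) with $\eta=0$ and from Lemma 2. For the third, take $M=\lceil36R^2\rceil\le N$. Then $\mathbb P_n(K_M/\bar p)=\operatorname{Tr}\Gamma\Pi_M\le M$, while $K_M\ge\sqrt M/24$ on $[-R,R]$. The fourth is Markov's inequality, since $\chi_R/q$ has mean $2R$.

*Step 2: the test vector.* Fix a basis vector $e$ with $\langle e,\rho e\rangle>0$, and put $f=\sigma e$ and $w=Vf$. Then $\Pi_mf=f$, and $\|f\|\ge c$ for large $n$. Also $|w|^2\le q\le C$, because $\sqrt q\le\sum_k\sqrt{\sigma_{k,k}}\,|\psi_k|$ and $\psi_k^2\le\sqrt{k+1}$. Now let $u=(I-\Pi_m)v$. By Lemma 1(i),
$$\sqrt N/50\le\|u\|^2\le\sqrt N\qquad\text{for }|x|\le R.$$
Define
$$U=\chi_Rwu-\mathbb E(\chi_Rwu),\qquad U'=\chi_Rwu/q,\qquad z=\mathbb P_nU,\qquad z'=\mathbb P_nU' .$$
We have $\|U\|^2\le C\sqrt N$. By Lemma 1(ii), both $\mathbb EUU^*$ and $\mathbb EU'U'^*$ are at most $CRN^{-1/2}I$. Since $V$ is an isometry and $\Pi_mf=f$,
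$$\mathbb EU'=(\Pi_N-\Pi_m)V^*\chi_RVf=-(\Pi_N-\Pi_m)V^*(1-\chi_R)w,$$
so $\|\mathbb EU'\|\le n^{-2}$. It follows that
$$\operatorname{Re}\mathbb E\langle U,U'\rangle=\int\chi_R|w|^2\|u\|^2\,d\mu+o(1)\ge c\sqrt N .$$

Let $U''$ be either $U$ or $U'-\mathbb EU'$. The variable $\langle z,\mathbb P_nU''\rangle=n^{-2}\sum_{i,j}\langle U_i,U_j''\rangle$ has mean $\mathbb E\langle U,U''\rangle/n$. Its diagonal part has variance at most $n^{-3}\mathbb E(\|U\|^2\|U''\|^2)\le CRN/n^3$. In the off-diagonal part, terms belonging to different unordered pairs are uncorrelated. Its variance is therefore at most
$$2n^{-2}\operatorname{Tr}(\mathbb EUU^*\,\mathbb EU''U''^*)\le CR^2/n^2 .$$
Both variances are $o(\kappa^2)$. By Chebyshev's inequality, w.h.p.
$$\|z\|^2\le C\kappa,\qquad\operatorname{Re}\langle z,z'\rangle\ge c\kappa .\tag{19}$$

Next consider $\langle v(Y_i),z\rangle=n^{-1}\sum_j\langle u(Y_i),U_j\rangle$. Every term of this average contributes at most $C\kappa$ in modulus. Given $Y_i$, the contributions with $j\ne i$ are independent and centred, with total variance at most $CR/n$. Bernstein's inequality and a union bound give, w.h.p.,
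$$\zeta:=\max_i|\langle v(Y_i),z\rangle|\le C\big(\kappa L+\sqrt{RL/n}\big)\le C\sqrt\kappa\,L^{-3}.\tag{20}$$
The last step uses $\sqrt\kappa\le L^{-4}$ and $n^{-1/2}=\sqrt\kappa\,N^{-1/4}\le\sqrt\kappa\,L^{-4}$.

*Step 3: the likelihood equation.* By (5),
$$\langle z,\bar\rho e\rangle=\langle z,z'\rangle+\langle z,\Gamma f-z'\rangle+\langle z,\Gamma(\bar\rho-\sigma)e\rangle .$$
When all $|X_i|\le R$, the second term equals $\mathbb P_n[\langle z,v\rangle\,w\,(r-1)/q]$. By Cauchy–Schwarz, (18) and (20), its modulus is at most
$$\zeta\,\mathbb P_n\frac{|r-1|}{\sqrt q}\le\zeta\Big(\mathbb P_n\Big[\frac1q+\frac1{\bar p}\Big]\Big)^{1/2}\Big(\mathbb P_n\frac{(1-r)^2}{1+r}\Big)^{1/2}\le C\kappa L^{-7/4}.$$
Since $0\le\Gamma\le I$, the modulus of the third term is at most
$$\langle z,\Gamma z\rangle^{1/2}\|\bar\rho-\sigma\|\le\zeta\,\big(\mathbb P_n(1/\bar p)\big)^{1/2}\|\bar\rho-\sigma\|\le C\kappa L^{-1/4}.$$
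Both are $o(\kappa)$. As $\Pi_mz=0$, (19) now shows that w.h.p.
$$\|(I-\Pi_m)\bar\rho e\|\ge c\sqrt\kappa .$$
Because $(I-\Pi_m)\sigma=0$, this gives $\|\bar\rho-\sigma\|\ge c\sqrt\kappa$. It also gives
$$t_m(\bar\rho)=\|(I-\Pi_m)\bar\rho^{1/2}\|_2^2\ge\|(I-\Pi_m)\bar\rho e\|^2\ge c\kappa.$$
For large $n$ we have $m\ge16R^2$, so (2) yields $\bar P(|X|>R)\ge c\kappa$. Since $P_\sigma(|X|>R)\le n^{-4}$, we conclude that $h(\bar P,P_\sigma)\ge c\sqrt\kappa$. ∎

For example, if $N=\lceil n^\alpha\rceil$ with $0<\alpha<2$, the error is $n^{-(2-\alpha)/4}$ up to logarithms, in the Hellinger distance and in all three norms. The squared error thus grows only as $\sqrt N$. This is an asymptotic counterpart of the slow growth that AGG saw in their simulations.

### 3.6. Wigner function estimation

Let $W_\tau$ be the Wigner function of $\tau$. We use the standard relations, recalled in AGG,
$$\|W_\tau-W_\rho\|_2=(2\pi)^{-1/2}\|\tau-\rho\|_2,\qquad\|W_\tau-W_\rho\|_\infty\le\pi^{-1}\|\tau-\rho\|_1 .$$

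**Corollary 1.** *Let $\rho$ be any state and let $N\to\infty$. The estimator $W_{\bar\rho}$ is consistent in $L^2$ if and only if $N=o(n^2)$, and the same is true in the supremum norm. In that case it converges almost surely in both norms. Under the hypotheses of (17), with probability tending to one,*
$$c\,N^{1/4}n^{-1/2}\le\|W_{\bar\rho}-W_\rho\|_2\le C\,N^{1/4}n^{-1/2}(\log n)^{5/2}.$$

*Proof.* Each entry $\tau_{j,k}$ is the integral of $W_\tau$ against a fixed Schwartz function. Uniform convergence of Wigner functions therefore implies entrywise convergence, and hence convergence in trace norm. The claims follow from the two relations above and Theorems 2 and 3. ∎

## 4. Concluding remarks

We have found the exact range of diverging truncation levels for which the SML estimator is consistent, and it is the same for every state. For the states commonly met in quantum optics, we have also found its error up to logarithms across nearly all of that range. Several questions remain.

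- *The critical regime.* When $N/n^2$ has a finite positive limit, Theorem 2 shows only that the error stays away from zero. It would be interesting to identify the limit of the entries of $\bar\rho$, and the weight that escapes to infinite photon number.
- *Logarithmic factors.* We have not closed the gaps between (16) and (17), and the exponent 16 in Theorem 3 was chosen for convenience.
- *Heavy tails.* Theorem 1 and Lemma 2 give rates under polynomial moment conditions. We do not claim that these are sharp or minimax.
- *Other sieves.* The proofs depend mainly on Lemma 1. This suggests that in other settings, such as several modes of light, the threshold is again reached when the highest peak available in the sieve is comparable to $n$.
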